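\documentclass[12pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\def\eps{\varepsilon}

\title{An Exact Fair Equilibrium for Pseudonymous Bitcoin Mining with Delays and Outages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bitcoin is meant to give each miner a share of the longest chain equal to its share of computational power. \cite{mpt} showed that this is an equilibrium outcome when no miner has half the power and everyone sees published blocks at once. We study Poisson mining on a network with bounded adversarial delays and random outages of bounded length. A fixed finite set of miners share a clock and maximize their long-run shares. They may write signed pseudonyms, timestamps and references into their blocks, but are paid only for their blocks in the longest chain. We construct a protocol, auction mining, that gives each miner exactly its fair share and is an exact Nash equilibrium whenever every miner is below a threshold $\alpha^*$. No coalition below $\alpha^*$ can gain, even if it controls the network, uses many pseudonyms and knows all future mining times. Without outages, $\alpha^*$ is the security threshold of Nakamoto consensus. The threshold is optimal: if one miner exceeds it, the others are small enough and delays are maximal, then every equilibrium is centralized. The equilibrium needs no public randomness, and extends to proof of stake with fixed stakes and a predictable, exogenous leader schedule.
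\end{abstract}

\section{Introduction}

Bitcoin \citep{nakamoto} pays miners for the blocks that they contribute to the longest chain. Its decentralization rests on the premise that a miner with a given fraction of the computational power obtains the same fraction of these blocks. \cite{eyal} showed that this premise fails under Nakamoto's protocol, since a large miner can do better by withholding blocks. \citet*{mpt} recently showed that the fault lies with the protocol and not with the game. In their \emph{inertial mining}, a miner leaves his branch only for one that is $I$ blocks longer. If every miner has less than half of the power and $I$ is large, this is an equilibrium with fair shares.

That equilibrium relies on a common view. All miners see a published block at the same moment, so any fork is evidence of a deviation, and a public coin tells everyone how to respond. On an actual network blocks are delayed, miners see them in different orders, and communication sometimes breaks down. Mueller-Frank, Pan and Tamuz expect their conclusions to survive simultaneous discoveries and network outages, but leave this open. They also ask whether there are analogous equilibria for proof of stake.

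Delay raises two difficulties. First, miners who follow the protocol now create forks, and inertia keeps these forks alive. We show that under any fixed positive delay, inertial mining with large $I$ gives almost all blocks to the largest miner, if there is a unique one (Proposition~\ref{prop:inertia}). Second, delay is unfair even when nobody withholds blocks, because well-connected miners win more races. An exactly fair protocol must help the miners who lose races. But a deviator can pose as such a miner, and can use whatever help is offered to displace the blocks of others.

The contribution of this paper is an exact fair equilibrium under adversarial delays and random outages, with the best possible bound on the size of a miner. Blocks are found at total rate one. Outside of outages a block takes at most $\Delta$ time units to reach the other miners, and the delays are otherwise arbitrary. Let $g(h)$ be the rate at which miners with total power $h$ are guaranteed to be able to grow a chain, and let $\alpha^*$ solve $\alpha^*=g(1-\alpha^*)$. Without outages,
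\begin{equation}\label{eq:threshold}
\alpha^*=\frac{2}{2+\Delta+\sqrt{4+\Delta^2}},
\end{equation}
which is about $0.498$ for ten-second delays and ten-minute blocks. This is also the threshold below which Nakamoto's protocol produces a consistent ledger \citep{dembo,gazi}.

Our protocol, \emph{auction mining}, gives every miner a long-run share exactly equal to his power, however the delays are distributed. No coalition with power below $\alpha^*$ can raise its share by any deviation (Theorem~\ref{thm:main}). Conversely, on the slowest network, a miner above $\alpha^*$ who faces sufficiently small rivals obtains the entire chain in every equilibrium (Proposition~\ref{prop:central}). Thus exact fairness and incentive compatibility can be had up to the same threshold as the consistency of Nakamoto's ledger. The delay need not be small. The same protocol is an equilibrium of a proof-of-stake game with fixed stakes and a known leader schedule (Theorem~\ref{thm:pos}).

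We leave the reward rule as it is: each block of the longest chain pays its miner, and nothing else does. We do use a feature that the model of \cite{mpt} omits, namely that a miner can write a note in his block. Our notes contain a signed pseudonym, a timestamp and references to other blocks. Pseudonyms are free and timestamps can be false. We also assume a common clock.

The protocol works as follows. The miners count the blocks found under each pseudonym, including orphaned blocks, and give the pseudonym a proportional budget of fictitious points. Each pseudonym has a \emph{bid}, which it is charged for each of its blocks that enters the chain. The bid rises while the pseudonym underspends its budget and falls while it overspends. Miners extend the branch with the largest sum of bids, net of a \emph{toll} per block. The toll adjusts so that the chain grows at a prescribed pace $\pi$.

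To see why this is fair, suppose that the deviators have power $\beta$, and that the other miners could sustain the pace $\pi$ on their own. If these miners bid $y$, then the winning branch must collect at least $\pi y$ points per unit of time. All budgets together amount to one point per unit of time, so $y\le 1/\pi$. These miners therefore spend a budget of $1-\beta$ at a price of at most $1/\pi$, and obtain at least $(1-\beta)\pi$ of the $\pi$ blocks. The argument never identifies the deviators, and splitting a budget among pseudonyms does not enlarge it. Our proof makes this calculation valid when bids change over time and the miners have no common view.

\subsection{Related literature}

The closest paper is \cite{mpt}, whose question and utility function we adopt. Other analyses find the sizes of miners for which Nakamoto's own protocol is an equilibrium \citep{kiayias,sakurai}. \citet*{sapirshtein} compute optimal withholding strategies and observe that, with delays, even small miners can gain by deviating.

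In distributed computing, the fraction of the chain that belongs to compliant miners is called \emph{chain quality}, and it is \emph{ideal} if it equals their power. Under Nakamoto's protocol an attacker with power $\beta$ who controls the order of messages can obtain a fraction $\beta/(1-\beta)$ of the chain \citep*{garay}. \cite{zhang} evaluate many proposed repairs and find that none attains ideal chain quality. Theorem~\ref{thm:main} attains it in the long run, in the bounded-delay model of \citet*{pss}, throughout the security region found by \cite{dembo} and \citet*{gazi}.

Another line of work obtains fairness under delay by changing what is rewarded. FruitChains \citep{fruit} rewards auxiliary proofs of work, \cite{sliwinski} and \cite{colordag} reward blocks off the main chain, and \cite{aumayr} split each reward according to recorded work. The equilibria are approximate or, in \cite{colordag}, exact outside an event of small probability. These protocols have fixed parameters and finite-horizon guarantees, whereas ours is asymptotic. On the other hand, they require a new reward rule, while we make the longest chain itself fair. Like them, we use references to record work that is not on the chain.

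Several of our tools are borrowed. Using one proof of work for two chains is familiar from merged mining and from \cite{garay}. The rejection of future timestamps is as in \cite{sleepy}, and checkpoints are used by \cite{casper}. Our anchors are the Nakamoto blocks of \cite{dembo}. We show that they exist by separating time intervals with gaps, as do \cite{blake}, who also prove chain growth for weighted blocks. The bids adapt proportionally fair pricing \citep*{kelly} and weighted scheduling \citep{tassiulas}. The toll resembles Ethereum's base fee \citep{roughgarden}, and the audits resemble the review strategies of \cite{radner}. What is new, to our knowledge, is the use of such a market as a fork-choice rule, together with the proof that it is fair against arbitrary deviations.

\section{The Model}

We add continuous time, an imperfect network and notes to the game of \cite{mpt}.

\subsection{Blocks and chains}

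There is a \emph{genesis block}, known to all. Every other block has a \emph{parent} and a \emph{note}. A \emph{chain} is a sequence of blocks that starts at the genesis block and in which each block is the parent of the next. The \emph{depth} of a block is the length of the chain that ends at it. Blocks have distinct labels, which we use only to break ties in a fixed way.

A note consists of a pseudonym, a timestamp and a nonempty finite list of blocks. Each player has an infinite supply of pseudonyms that no other player can use; one should think of signature keys. A pseudonym does not reveal its owner. The timestamp is any number that the miner chooses, and the genesis block is stamped $0$. The first block on the list is called the \emph{log parent}. Log chains, log ancestors and log descendants are defined using log parents in place of parents.

A block \emph{refers} to its parent, to the blocks on its list, and recursively to everything that they refer to. Whoever knows a block knows all the blocks to which it refers, and publishing it publishes them too.

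\subsection{The Mining Game on a Network}

There is a finite set $N$ of players, with powers $\alpha_i>0$ that sum to one. The game starts at time $0$, and all players observe the time. The \emph{successes} of player $i$ form a Poisson process of rate $\alpha_i$. At each success he mines one block, which may refer only to blocks that he already knows. He may publish it at any time from then on, or never.

\emph{Outages} begin at the points of a Poisson process of rate $\nu\ge0$, and have i.i.d.\ durations bounded by a constant $D$. All these processes are independent. For convenience we define them on the whole real line, with no blocks mined at negative times. Given the delay bound $\Delta\geq 0$, write
\[
s\prec t\quad\text{if $[s,t)$ contains a closed interval of length $\Delta$ that meets no outage.}
\]
Note that $s'\le s\prec t\le t'$ implies $s'\prec t'$. A block published at time $s$ reaches each other player at some time between $s$ and $\inf\{t:s\prec t\}$. These delivery times are chosen by a \emph{scheduler}, which is an arbitrary rule that may depend on the entire history. In particular, an outage can split the players in any way. The \emph{slowest scheduler} always chooses the latest time. The case $\nu=0$ is the standard bounded-delay model.

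The \emph{share} of player $i$ at time $t$ is the fraction of the longest published chain that he mined, averaged over the longest chains if there are several. His utility $u_i$ is the limit inferior of his share. Notes play no role in payoffs. Given a scheduler, an \emph{equilibrium} is a strategy profile in which no player can increase his expected utility by deviating. An outcome is \emph{fair} if $u_i=\alpha_i$ for all $i$, and \emph{centralized} if $u_i=1$ for some $i$.

\subsection{Chain Growth and an Open Problem}

Consider a group of players with total power $h$. For an interval $J$, let $G(J)$ be the largest number of the group's successes in $J$ that form a sequence $t_1\prec t_2\prec\cdots$. We call such a sequence \emph{$\prec$-increasing}. Along it, each miner can learn of the previous block before he mines his own. If $J_1,\dots,J_q$ are disjoint subintervals of $J$, then
\begin{equation}\label{eq:concat}
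G(J)\ge G(J_1)+\dots+G(J_q)-(q-1),
\end{equation}
since sequences can be concatenated after deleting the first element of each but the earliest. Also, $G$ is subadditive. By the subadditive ergodic theorem \citep{kingman},
\begin{equation}\label{eq:g}
\lim_{t\to\infty}\frac{G([0,t))}{t}=g(h):=\inf_{t>0}\frac{\mathbb E[G([0,t))]}{t}\qquad\text{almost surely.}
\end{equation}

An additional success raises $G$ by zero or one, so $0\le g(h')-g(h)\le h'-h$ for $h\le h'$. We have $g(0)=0$. For $h>0$ we have $g(h)>0$, since a positive fraction of the consecutive intervals of length $1+\Delta$ meet no outage and have a success in their first unit of time. Hence there is a unique $\alpha^*\in(0,1/2]$ with $\alpha^*=g(1-\alpha^*)$, and
\begin{equation}\label{eq:below}
\beta<\alpha^*\quad\text{implies}\quad \beta<\alpha^*\le g(1-\beta)\le g(1)\le 1.
\end{equation}
Without outages, selecting successes greedily gives $g(h)=h/(1+h\Delta)$, and hence \eqref{eq:threshold}.

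On a perfect network $\alpha^*=1/2$, which is the bound under which \cite{mpt} find a fair equilibrium. Our question is whether one exists on an imperfect network, and for miners of what size.

\section{Centralized Outcomes}

We begin with two negative results. Call the block that a player is trying to extend his \emph{target}. A strategy is \emph{$I$-inertial} if the player publishes each of his blocks at once and makes it his target, and otherwise changes his target only to a descendant or to a block that is at least $I$ deeper. Inertial mining, applied by each player to the blocks he knows, is $I$-inertial.

\begin{proposition}\label{prop:inertia}
Suppose that there are no outages, that every block is delayed by exactly $\Delta>0$, and that $\alpha_1>\alpha_j$ for all $j\ne1$. For every $\eps>0$ and all sufficiently large $I$, if all players use $I$-inertial strategies then $u_1\ge1-\eps$ almost surely.
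\end{proposition}

The reason is that accidental forks separate the players at a rate that does not depend on $I$, while it takes time of order $I$ to reunite them. So they mostly mine alone, and the largest one wins. The proposition fixes $\Delta$ and lets $I$ grow. It does not address delays that are tiny relative to a given $I$, or variants that treat short forks differently.

The second result limits what any protocol can achieve. It extends Proposition~2 of \cite{mpt} by means of the familiar private-chain attack.

\begin{proposition}\label{prop:central}
Suppose that $\alpha_1>\alpha^*$ and that the scheduler is the slowest one. There is $\delta>0$, depending only on $\alpha_1$ and the network parameters, such that if $\alpha_j\le\delta$ for all $j\neq1$, then $u_1=1$ almost surely in every equilibrium.
\end{proposition}

\section{Auction Mining: A Fair Equilibrium}

Time is divided into \emph{epochs} $m=1,2,\dots$. Epoch $m$ has the parameter $n=n_m=\lceil\log(m+2)\rceil$ and consists of $n^3$ \emph{rounds}. A round has a \emph{building stage} of length $L=n^5$, followed by a \emph{reporting stage} and a \emph{confirmation stage} of length $n^3$ each. The end of the reporting stage is the round's \emph{deadline}. The length of the epoch is thus $T_m=n^8+2n^6$. Auction mining is defined as follows.

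\begin{itemize}
\item \textbf{Notes.} A player's \emph{log} at time $t$ is the longest log chain that he knows, before mining at $t$, among those with no timestamp later than $t$. In each block he writes the same pseudonym, the true time, and a list of all the blocks he knows, with the last block of his log as the log parent. He publishes the block at once.

\item \textbf{Records.} For the deadline $\tau$ of a completed round, take the longest initial part of the log that has no timestamp later than $\tau$, and let $z(\tau)$ be its last block. The round's \emph{record} consists of $z(\tau)$ and all blocks to which it refers. A player computes the census, paces, bids, tolls and checkpoints below from the records in his current log, starting from the first round.

\item \textbf{Census.} Let $\tau_m$ be the last deadline of epoch $m$, and let $z(\tau_0)$ be the genesis block. At the start of epoch $m+1$, count the log descendants of $z(\tau_{m-1})$ in the record for $\tau_m$. The \emph{budget} $w_k$ of pseudonym $k$ in this epoch is the fraction of these blocks that carry $k$. All budgets are zero in the first epoch, and whenever no block is counted.

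\item \textbf{Pace.} Each epoch is \emph{fast} or \emph{slow}. Its pace is $\pi=(1-n^{-1/2})g(1)$ if it is fast, and $\pi=(1-n^{-1/2})\alpha^*$ if it is slow. It begins with all bids $y_k$ equal to $1$ and with the toll $p$ equal to $0$.

\item \textbf{Fork choice.} Each round has a \emph{checkpoint}, initially the genesis block. A \emph{segment} is a possibly empty continuation of the chain that ends at the checkpoint, by blocks stamped within the round's building stage. Let $a_kL$ be the number of its blocks with pseudonym $k$. The segment is \emph{admissible} if $a_k\le2w_k$ for all $k$, and its \emph{score} is
\[
\sum_k (y_k-p)\,a_k .
\]
During the building stage a player mines on the end of the highest-scoring admissible segment that he knows. During the other stages he mines on the checkpoint.

\item \textbf{Updating.} The \emph{winner} of a round is the highest-scoring admissible segment in its record. Its end is the next checkpoint. With $a_k$ taken from the winner and $a=\sum_ka_k$, the next bids (for $w_k>0$) and toll are
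\begin{equation}\label{eq:update}
y_k'=y_k+\frac1n\left(1-\frac{y_ka_k}{w_k}\right),\qquad p'=p+\frac{a-\pi}{n}.
\end{equation}

\item \textbf{Audit.} A bar denotes an average over the rounds of an epoch. A fast epoch $m$ \emph{fails} if $\sum_k|\bar a_k-\pi w_k|>n^{-1/3}$. In that case the next $n_m$ epochs are slow. All other epochs are fast.
\end{itemize}

We make four remarks about this definition.
\begin{enumerate}
\item The protocol depends on the network only through the numbers $\alpha^*$ and $g(1)$. It does not depend on the set of players or on their powers, and it uses no randomization.
\item Bids, budgets and tolls are only bookkeeping, and no money changes hands. The toll can be negative.
\item The log is built by Nakamoto's protocol, so a deviator can obtain more than his share of it. This does not matter, since the log pays nothing.
\item Checkpoints take over the role of inertia, as miners ignore branches that omit the current checkpoint. Payoffs still come from the longest chain, admissible or not, so we must prove that the longest chain follows the checkpoints.
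\end{enumerate}

Our main result is the following.

\begin{theorem}\label{thm:main}
For all network parameters, every power profile and every scheduler, the following hold almost surely.
\begin{enumerate}
\item[(a)] If all players follow auction mining, then the share of each player $i$ converges to $\alpha_i$, and the longest chain grows at rate $g(1)$.
\item[(b)] Suppose that a coalition with power $\beta<\alpha^*$ behaves arbitrarily while the other players follow auction mining. The coalition may see all blocks at once, choose the delivery times in place of the scheduler, and know all successes and outages in advance. Then the limit superior of its total share is at most $\beta$.
\item[(c)] In both cases, every longest chain at time $t$ has length at least $\alpha^*t-o(t)$, and for large $t$ all but its last $O(\log^8t)$ blocks belong to every later longest chain.
\end{enumerate}
In particular, if $\max_i\alpha_i<\alpha^*$ then auction mining is an equilibrium with a fair outcome, for every scheduler.
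\end{theorem}

By Proposition~\ref{prop:central}, the last sentence fails for every protocol if $\alpha^*$ is replaced by a larger number. Part (b) bounds the limit superior, so the equilibrium does not exploit the limit inferior in the utility. The rate $g(1)$ in part (a) is the worst-case growth rate of Nakamoto's protocol when nobody deviates.

Now consider the following \emph{proof-of-stake game}. The powers are fixed stakes, and the successes are leader slots that everyone knows in advance. Once a slot has arrived, its owner may at any time sign any number of blocks for it, with finitely many blocks created by any given time. Each block verifiably displays its slot, and may refer only to blocks of earlier slots. We adapt the census so that it counts only one block per slot.

\begin{theorem}\label{thm:pos}
Theorem~\ref{thm:main} also holds in the proof-of-stake game.
\end{theorem}

By contrast, when miners simply extend the longest chain, predictable leaders give rise to profitable withholding \citep{brown}.

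The rest of this section sets out the main steps of the proof. Fix a coalition $A$, possibly empty, with power $\beta<\alpha^*$. We call the players in $H=N\setminus A$ \emph{compliant}, identify each with his pseudonym, and put $h=1-\beta$. From now on $G$ refers to compliant successes, and $B(J)$ is the number of the coalition's successes in $J$. Constants depend only on the powers, the coalition and the network parameters.

A compliant success $u$ is an \emph{anchor} if every other compliant success $s$ satisfies $s\prec u$ or $u\prec s$, and if
\begin{equation}\label{eq:anchor}
B(J)\le (G(J)-1)^+\quad\text{for every interval $J$ of the form $(s,u)$ or $(u,t]$.}
\end{equation}

\begin{claim}\label{clm:anchor}
The block mined at an anchor $u>0$ is in the log of every compliant player at every time $t$ with $u\prec t$.
\end{claim}

This is the argument of \cite{dembo}, which we repeat in the appendix to cover outages. We say that an epoch is \emph{typical} if the following hold.
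\begin{enumerate}
\item[(T1)] Each player $i$ has between $(1-1/n)\alpha_iL$ and $(1+1/n)\alpha_iL$ successes in each building stage. Every other stage has at most $2n^3$ successes in total.
\item[(T2)] Each building stage contains a $\prec$-increasing sequence of compliant successes, of which at least $(1-2/n)g(h)L\alpha_j/h$ belong to each $j\in H$.
\item[(T3)] Each reporting stage and each confirmation stage contains an anchor $u$ with $u\prec t$, where $t$ is the end of the stage.
\end{enumerate}
These conditions concern only successes and outages. Almost surely, all but finitely many epochs are typical (Lemma~\ref{lm:typical}). The rest of the argument is deterministic, which is why foresight does not help the coalition.

\begin{claim}\label{clm:agree}
Consider a round of a typical epoch, with deadline $\tau$. From the end of the round on, the blocks $z(\tau')$ for $\tau'\le\tau$ are the same for all compliant players and never change. The block $z(\tau)$ was mined in the last two stages of the round, and the record contains every compliant block mined before those stages.
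\end{claim}

\begin{proof}
Let $u<\tau<u'$ be the anchors given by (T3). By Claim~\ref{clm:anchor}, both of their blocks are in all compliant logs from the end of the round on. The second is stamped after $\tau$, so its log ancestors determine $z(\tau')$ for every $\tau'\le\tau$. The first and its log ancestors are stamped no later than $u$, so the first is $z(\tau)$ or a log ancestor of $z(\tau)$. Hence $z(\tau)$ was mined in $[u,u')$. Finally, every compliant success $s<u$ satisfies $s\prec u$, so its block is listed in the block mined at $u$.
\end{proof}

Call epoch $m$ \emph{regular} if epochs $m-2$, $m-1$ and $m$ are typical. By Claim~\ref{clm:agree}, throughout a regular epoch the compliant players agree on the budgets, pace, bids, toll and checkpoint, whatever disagreements they had earlier. Write $w_H=\sum_{j\in H}w_j$.

\begin{claim}\label{clm:census}
In a regular epoch, $w_H\ge h-O(1/n)$, and $w_j/w_H=\alpha_j/h+O(1/n)$ for every $j\in H$.
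\end{claim}

\begin{proof}
Let the epoch be $m+1$. By Claim~\ref{clm:agree}, every counted block was mined in epoch $m$ or in the last two stages of epoch $m-1$. By the same claim, every compliant block from a building stage of epoch $m$ is counted. So (T1) shows that each $j\in H$ has $\alpha_jn_m^8+O(n_m^7)$ counted blocks, while all the coalition's pseudonyms together have at most $\beta n_m^8+O(n_m^7)$.
\end{proof}

The next claim says that the winner scores at least as much as the compliant players would by sustaining the pace on their own.

\begin{claim}\label{clm:score}
Consider a regular epoch with $n$ sufficiently large and $\pi\le(1-n^{-1/2})g(h)$. In each of its rounds the winner satisfies
\begin{equation}\label{eq:score}
\sum_k(y_k-p)a_k\ \ge\ \frac{\pi}{w_H}\sum_{j\in H}w_j(y_j-p).
\end{equation}
\end{claim}

\begin{proof}
Let $t_1\prec\dots\prec t_q$ be the sequence in (T2). Let $j$ be the player who mines at $t_l$, let $S$ be the segment that he extends, and let $V_l$ be its score. The extended segment is admissible, because at most $(1+1/n)\alpha_jL$ blocks with pseudonym $j$ are stamped in this stage, and by Claim~\ref{clm:census} this is at most $2w_jL$. The player who mines at $t_{l+1}$ knows both $S$ and its extension. Therefore
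\[
V_{l+1}\ge V_l+(y_j-p)^+/L .
\]
By Claim~\ref{clm:agree} both segments are in the record, so this also holds for $l=q$ when $V_{q+1}$ is the winner's score. The empty segment is admissible, so $V_1\ge0$. Thus
\[
V_{q+1}\ge\sum_{j\in H}(1-2/n)\,g(h)\,\frac{\alpha_j}{h}\,(y_j-p)^+\ge\sum_{j\in H}\frac{\pi w_j}{w_H}(y_j-p)^+,
\]
where the second inequality holds for large $n$ by Claim~\ref{clm:census} and the bound on $\pi$.
\end{proof}

Inequality \eqref{eq:score} does not protect the compliant players in any one round, since the coalition may supply the entire score. The following proposition, which is the heart of the proof, shows that it does protect them over an epoch.

\begin{proposition}\label{prop:auction}
Let $n\ge40$ and $\pi\in(0,1]$. Let finitely many positive budgets $w_k$ sum to one, and let $H$ be a nonempty set of their indices. Suppose that for $n^3$ rounds the bids and the toll follow \eqref{eq:update}, starting from $y_k=1$ and $p=0$, and that in each round $0\le a_k\le2w_k$ and \eqref{eq:score} holds. Then
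\[
|\bar a-\pi|\le\frac2n\qquad\text{and}\qquad\sum_{j\in H}\bar a_j\ge \pi w_H-\frac{40}{n}.
\]
If $w_H=1$, then also $\sum_k|\bar a_k-\pi w_k|\le20/\sqrt n$.
\end{proposition}

Hence the coalition's excess share vanishes in slow epochs, and when nobody deviates all late epochs pass the audit. In a fast epoch the coalition either has a vanishing excess share or causes a failure, and failed epochs take up a vanishing fraction of time. Finally, in the long run the checkpoints advance at a rate of at least $\alpha^*>\beta$, so no private chain can keep up with them. The appendix supplies the details.

\section{Discussion and Conclusion}

The outcome that Nakamoto intended is an exact equilibrium outcome on a network with delays and outages, under Bitcoin's own reward rule, if miners can annotate their blocks and every miner is below $\alpha^*$. The equilibrium does not distinguish accidental forks from deliberate ones. A miner who loses blocks, for whatever reason, accumulates priority, and a deviator can override this priority only by spending his own budget.

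This is an existence result, and the protocol is not ready for use. The epochs were chosen to keep the proofs short, and the guarantees take effect only after an extremely long time, which grows as the smallest miner shrinks. Unlike inertial mining, auction mining differs from Nakamoto's protocol on the equilibrium path, and it holds growth to $g(1)$ even when the network is better than its worst case. As in \cite{mpt}, the solution concept is Nash equilibrium with long-run shares. We make no claim about discounting or subgame perfection.

We leave open whether notes can be dispensed with, and whether a similar protocol can serve miners who are too small or too short-lived to be measured by a census. Also, $\alpha^*$ is optimal as a bound that covers all power profiles. A large miner suffers no delay on his own blocks, so particular profiles with a few large miners may have fair equilibria beyond it.

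\appendix

\section{Appendix: Missing Proofs}

Throughout, we discard the null event that two successes coincide or that a success falls on the boundary of a stage.

\subsection{Proof of Proposition~\ref{prop:inertia}}

\begin{proof}
Call a change of target to a non-descendant a \emph{jump}. The depth of a player's target never decreases, rises by at least $I$ at each jump, and is at most $t+o(t)$ at time $t$. So there are at most $|N|t/I+o(t)$ jumps by time $t$. The depth also rises with each of the player's own blocks, so the longest chain has length at least $\alpha_1t-o(t)$.

Fix $0<\eta<1/(2|N|)$. Divide time into windows of length $\ell$, each made of half-open cells of length $\Delta$. A window \emph{scatters} if in one of its cells every player has exactly one success. None of the blocks from that cell reaches another player within the cell, so none is an ancestor of another. Until he jumps, each player then mines only descendants of his own block from that cell.

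Call a window \emph{good} if (i) the preceding window scatters, (ii) each player $j$ has at most $(\alpha_j+\eta)\ell$ successes in it, and (iii) there is no jump in it or in the preceding window. All the blocks that a chain contains from one good window belong to a single player.

By the law of large numbers, we can choose $\ell$ so that the windows up to time $t$ that violate (i) or (ii) contain at most $\eta t+o(t)$ successes. Those that violate only (iii) contain at most $2\ell$ successes each, and so at most $4\ell|N|t/I+o(t)$ in total. For large $I$, at most $2\eta t+o(t)$ successes therefore lie outside good windows.

Let $C$ be a longest chain at time $t$. Let $F$ be the total length of the good windows from which $C$ contains a block of a player other than $1$, and let $\kappa=\alpha_1-\max_{j\ne1}\alpha_j$. Then
\[
\alpha_1t-o(t)\le|C|\le(\alpha_1+\eta)t-\kappa F+2\eta t+o(t),
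\]
so $F\le3\eta t/\kappa+o(t)$. The other players have at most $F+2\eta t+o(t)$ blocks in $C$. Their total share is thus at most $(3/\kappa+2)\eta/\alpha_1+o(1)$, and $\eta$ can be taken arbitrarily small.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:central}}

\begin{proof}
In this proof $G$ refers to the players other than $1$. Put $g=g(1-\alpha_1)$, so that $g\le\alpha^*<\alpha_1$, and let $\rho=(\alpha_1-g)/2$.

Call a success $t$ of a player $j\ne1$ a \emph{repeat} if $j$ has a success $s<t$ with $s\not\prec t$. Let $W=\inf\{s>0:-s\prec0\}$, which is almost surely finite. By the ergodic theorem, repeats occur at the long-run rate
\[
\sum_{j\ne1}\alpha_j\,\mathbb E\big[1-e^{-\alpha_jW}\big]\le\mathbb E\big[1-e^{-\delta W}\big].
\]
Choose $\delta$ so that this is at most $\rho$.

Let player $1$ always extend his own last block, starting from the genesis block, and publish at once. Whatever the others do, every chain consists of an initial part of his chain followed by blocks of theirs. Under the slowest scheduler, almost surely any two consecutive blocks of theirs, mined at times $s'<t'$, are such that $s'\prec t'$ or $t'$ is a repeat. After deleting the repeats, their mining times are thus $\prec$-increasing.

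Consider a chain at time $t$ whose last block of player $1$ was mined at time $s$, with $s=0$ if there is none. By \eqref{eq:concat} and \eqref{eq:g},
\[
G((s,t])\le G([0,t])-G([0,s])+1=g\cdot(t-s)+o(t),
\]
uniformly in $s\le t$. The chain therefore has length at most
\[
\alpha_1s+(g+\rho)(t-s)+o(t)=\alpha_1t-\rho(t-s)+o(t).
\]
Player $1$'s own chain has length $\alpha_1t+o(t)$. So every longest chain has $t-s=o(t)$, and $u_1=1$. Since player $1$ can guarantee the maximal utility, he obtains it in every equilibrium.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that almost all epochs are typical. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{lemma}\label{lm:growth}
For every $\eps\in(0,1)$ and every interval $J$ of length $|J|\ge C/\eps^2$,
\[
\mathbb P\big[G(J)<(g(h)-\eps)|J|\big]\le e^{-c\eps^3|J|}.
\]
\end{lemma}

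\begin{proof}
Write $g=g(h)$. We may assume that $\eps<g$. Let $b=4(D+1)/\eps$, and place $q=\lfloor|J|/(b+D)\rfloor$ intervals of length $b$ in $J$, separated by gaps of length $D$. Since outages last at most $D$, the values $X_1,\dots,X_q$ of $G$ on these intervals are i.i.d. By \eqref{eq:g}, $\mathbb E[X_l]\ge gb$. Also $\mathbb E[X_l^2]\le2b^2$, since $X_l$ is bounded by a Poisson variable with mean $b\geq 1$.

The inequality $e^{-x}\le1-x+x^2/2$ for $x\geq0$ gives $\mathbb E[e^{-\theta X_l}]\le e^{-\theta gb+\theta^2b^2}$ for $\theta>0$. Markov's inequality with $\theta=\eps/(8b)$ shows that $\sum_lX_l\ge qb(g-\eps/4)$, except with probability at most $e^{-q\eps^2/64}$. On this event \eqref{eq:concat} gives
\[
G(J)\ge qb(g-\eps/4)-q\ge q(b+D)(g-\eps/2).
\]
If $|J|\ge10(D+1)/\eps^2$ then $q(b+D)\ge(1-\eps/2)|J|$. Hence $G(J)\ge(g-\eps)|J|$, and $q\ge c\eps|J|$.
\end{proof}

\begin{lemma}\label{lm:typical}
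Almost surely, all but finitely many epochs are typical.
\end{lemma}

\begin{proof}
We show that each stage violates (T1)--(T3) with probability at most $C\exp(-cn^{3/2})$. An epoch has $3n^3$ stages and $n_m\ge\log m$, so the Borel--Cantelli lemma then applies.

For (T1), Poisson tail bounds give $Ce^{-cn^3}$. For (T2), Lemma~\ref{lm:growth} with $\eps=g(h)/n$ gives a $\prec$-increasing sequence of length at least $(1-1/n)g(h)L$, except with probability $Ce^{-cn^2}$. Choose it as a function of the outages and the times of the compliant successes. Given these, the owners of the successes are i.i.d., with probabilities $\alpha_j/h$. Hoeffding's inequality gives (T2), except with further probability $Ce^{-cn^3}$.

We turn to (T3). Since $\beta<g(h)$, Lemma~\ref{lm:growth} and a Poisson tail bound give $\mathbb P[B([0,l+1])>G((0,l))]\le Ce^{-cl}$ for positive integers $l$. Summing over $l$,
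\begin{equation}\label{eq:far}
\mathbb P\big[B(J)>G(J)\text{ for some $J$ with left endpoint $0$ and $|J|\ge \rho$}\big]\le Ce^{-c\rho}.
\end{equation}
The same holds for right endpoints, and at any fixed point in place of $0$. In particular the supremum of $B(J)-G(J)$ over intervals with a given left endpoint, or a given right endpoint, is almost surely finite. Choose an integer $\kappa\geq0$ so that each of these two suprema is at most $\kappa$ with probability at least $3/4$.

Let $W=[v,v')$ be a window made of $2\kappa+5$ cells of length $1+\Delta$. Call $W$ \emph{quiet} if no outage begins in $[v-D,v')$, the coalition has no success in $W$, and each cell has exactly one compliant success, which lies in its first unit of time. This has a constant positive probability. The successes in a quiet window are $\prec$-increasing. So the middle one, $u$, is related by $\prec$ to every other compliant success, and $u\prec v'$.

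Say that an interval $J'$ \emph{adjoins} $W$ if it is disjoint from $W$ and has right endpoint $v$ or left endpoint $v'$. Suppose that $W$ is quiet and that $B(J')\le G(J')+\kappa$ for all adjoining $J'$. We check that $u$ satisfies \eqref{eq:anchor}. If $J\subseteq W$ then $B(J)=0$. Otherwise $J$ consists of an adjoining interval $J'$ and a part of $W$ with $\kappa+2$ compliant successes, so by \eqref{eq:concat},
\[
G(J)-1\ge G(J')+\kappa\ge B(J')=B(J).
\]
Thus $u$ is an anchor.

Let $\rho=n^{3/2}$. Let $E_W$ be the event that $W$ is quiet and that $B(J')\le G(J')+\kappa$ for all adjoining $J'$ of length at most $\rho$. Conditioning on quietness deletes the outages that begin in $[v-D,v')$, which can only increase $G$. It does not affect the other outages or the successes outside $W$. So $E_W$ has probability at least half that of quietness.

The event $E_W$ depends only on the successes and outages that begin within distance $\rho+D$ of $W$. For large $n$, a stage of length $n^3$ therefore contains between $cn^{3/2}$ and $n^{3/2}$ windows whose events $E_W$ are independent. At least one of them occurs, except with probability $\exp(-cn^{3/2})$. By \eqref{eq:far} and a union bound, except with probability $C\exp(-cn^{3/2})$, every adjoining interval of length at least $\rho$, for each of these windows, satisfies $B\le G$. This gives (T3).
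\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:anchor}]
The \emph{height} of a block is the length of the log chain that ends at it. Suppose that a compliant block is mined at time $s\prec t$. Its log chain has no timestamp later than $s$, and is known to all at time $t$. So every compliant log at time $t$ is at least as long. In particular, heights strictly increase along a $\prec$-increasing sequence of compliant blocks.

Suppose that the claim fails. Among the compliant logs at times $t$ with $u\prec t$ that omit the anchor's block, let $\Lambda$ be a shortest one, and let $t$ be its time. Let $x$ be the last compliant block in $\Lambda$, mined at time $s$ and with height $\eta$. If there is none, take the genesis block and $s=0$. If $s>u$ then $u\prec s$, and the log of the miner of $x$ at time $s$ is a shorter counterexample. Hence $s<u$. The blocks after $x$ were mined by the coalition at distinct times in $(s,t]$, so
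\[
|\Lambda|\le \eta+B((s,u))+B((u,t]).
\]
Now take longest $\prec$-increasing sequences of compliant successes in $(s,u)$ and in $(u,t]$. Delete the first element of the former and the last element of the latter, where they exist, and insert $u$ between the two. The result is $\prec$-increasing, its first block is higher than $x$, and its last time $t'$ satisfies $t'\prec t$. Therefore
\[
|\Lambda|\ge \eta+(G((s,u))-1)^++1+(G((u,t])-1)^+ .
\]
These two bounds contradict \eqref{eq:anchor}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:auction}]
Put $r_k=a_k/w_k\in[0,2]$. Since $y_k'=y_k(1-r_k/n)+1/n$, all bids lie in $(0,1+n^2]$, including the bids after the last round.

\paragraph{Budgets.} By \eqref{eq:update}, $y_ka_k=w_k-nw_k(y_k'-y_k)$. We average over the $n^3$ rounds and sum over $k$. As bids start at $1$ and stay positive,
\begin{equation}\label{eq:budget}
\sum_k\overline{y_ka_k}\le1+\frac1{n^2}.
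\end{equation}

\paragraph{The toll.} After the last round the toll is $n^2(\bar a-\pi)$. Since $|a-\pi|\le2$, in each round $p'^2-p^2\le2p(a-\pi)/n+4/n^2$. Summing over rounds gives
\begin{equation}\label{eq:toll}
\overline{p(a-\pi)}\ge\frac{n^2}{2}(\bar a-\pi)^2-\frac2n .
\end{equation}
Inequality \eqref{eq:score} can be written as
\[
\frac{\pi}{w_H}\sum_{j\in H}w_jy_j+p(a-\pi)\le\sum_ky_ka_k .
\]
Averaging it and using \eqref{eq:budget} and \eqref{eq:toll}, we obtain
\begin{equation}\label{eq:key}
\frac{\pi}{w_H}\sum_{j\in H}w_j\bar y_j+\frac{n^2}{2}(\bar a-\pi)^2\le1+\frac3n .
\end{equation}
Both terms on the left are nonnegative, so $|\bar a-\pi|\le2/n$.

\paragraph{A pseudonym with few blocks has high bids.} Let $\zeta_k=\bar r_k+37/n\in(0,3]$. We claim that
\begin{equation}\label{eq:bid}
\bar y_k\ge1/\zeta_k .
\end{equation}
Put $v_k=\min\{1/y_k,6\}$. Then $y_k'/y_k\ge1+(v_k-r_k)/n$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
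\[
\log\frac{y_k'}{y_k}\ge\frac{v_k-r_k}{n}-\frac{36}{n^2}.
\]
The left side sums over rounds to at most $\log(1+n^2)\le n$. Hence $n^2(\bar v_k-\bar r_k)\le37n$, which says that $\bar v_k\le\zeta_k$. On the other hand, both $1/y_k$ and $6$ are at least $2\zeta_k-\zeta_k^2y_k$. Thus $\zeta_k\ge\bar v_k\ge2\zeta_k-\zeta_k^2\bar y_k$, which is \eqref{eq:bid}.

\paragraph{Shares.} By \eqref{eq:key} and \eqref{eq:bid},
\begin{equation}\label{eq:harmonic}
\sum_{j\in H}\frac{w_j}{\zeta_j}\le\frac{w_H}{\pi}\left(1+\frac3n\right).
\end{equation}
The Cauchy--Schwarz inequality now gives
\[
\sum_{j\in H}w_j\zeta_j\ge\frac{\pi w_H}{1+3/n}\ge\pi w_H-\frac3n.
\]
Since $w_j\zeta_j=\bar a_j+37w_j/n$, this proves the second assertion.

Finally, let $w_H=1$. Then $\sum_kw_k\zeta_k=\bar a+37/n\le\pi+39/n$, and by \eqref{eq:harmonic},
\[
\sum_kw_k\frac{(\zeta_k-\pi)^2}{\zeta_k}=\sum_kw_k\zeta_k-2\pi+\pi^2\sum_k\frac{w_k}{\zeta_k}\le\frac{42}{n}.
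\]
As $\zeta_k\le3$, it follows that $\sum_kw_k|\zeta_k-\pi|\le\sqrt{126/n}$. Therefore
\[
\sum_k|\bar a_k-\pi w_k|\le\sqrt{126/n}+37/n\le20/\sqrt n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lm:typical} we may fix successes and outages for which all late epochs are regular. Fix also any behavior of the coalition and the scheduler. For late $m$, let $K_m$ be the common checkpoint at the start of epoch $m$, and let $d_m$ be its depth. Each checkpoint equals or descends from the previous one, and $d_{m+1}-d_m=n^8\bar a$, where $\bar a\le2$ is the average for epoch $m$. Write $\bar a_A=\bar a-\sum_{j\in H}\bar a_j$.

\paragraph{Epochs that do not fail.} In a late slow epoch, \eqref{eq:below} shows that Claim~\ref{clm:score} applies. Proposition~\ref{prop:auction} then gives $|\bar a-\pi|\le2/n$ and $\bar a_A\le(1-w_H)\pi+42/n$. In a late fast epoch that does not fail, the audit gives the same two bounds with error $n^{-1/3}$. In both cases $\pi\ge(1-n^{-1/2})\alpha^*$. By Claim~\ref{clm:census}, every late epoch that does not fail thus satisfies
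\begin{equation}\label{eq:sound}
\bar a\ge\alpha^*-O(n^{-1/3}),\qquad \bar a_A\le\beta\bar a+O(n^{-1/3}).
\end{equation}

\paragraph{Failed epochs.} Let time $t$ lie in epoch $f$, so that $T_f=O(\log^8t)$. For $m\le f$ put $S_m=T_m+\dots+T_{f-1}$. Among the epochs $m,\dots,f-1$, every failed epoch but the last is followed by at least $n_m$ slow epochs in the same range, each at least as long as itself. So the failed epochs in this range have total length at most
\begin{equation}\label{eq:failed}
S_m/n_m+T_f .
\end{equation}
Since $n_m\to\infty$, failed epochs occupy $o(t)$ of the time up to $t$.

\paragraph{The longest chain follows the checkpoints.} Let $\delta=(\alpha^*-\beta)/4$. By \eqref{eq:sound} and (T1), we can choose $m_0$ so that every epoch $m\ge m_0$ has the following properties. It is regular, and $n_m\ge1/\delta$. The coalition has at most $(\beta+\delta)T_m$ successes in it. Unless it fails, $d_{m+1}-d_m\ge(\beta+3\delta)T_m$. Then \eqref{eq:failed} gives
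\begin{equation}\label{eq:lower}
d_f\ge d_m+(\beta+2\delta)S_m-T_f\qquad\text{for }m_0\le m\le f .
\end{equation}

Let $\mathcal C$ be any longest published chain at time $t$. The block $K_f$ is known to compliant players and so has been published. Thus $|\mathcal C|\ge d_f$. Let $x$ be the last compliant block of $\mathcal C$, or the genesis block if there is none.

Suppose that $x$ was mined before epoch $m_0$. Then $|\mathcal C|\le Z+(\beta+\delta)S_{m_0}+T_f$, where $Z$ is one plus the number of successes between time $0$ and the start of epoch $m_0$. For large $t$ this contradicts \eqref{eq:lower}. So $x$ was mined in an epoch $m\ge m_0$.

It follows that $x$ descends from $K_m$. It is separated from $K_m$ by at most $n_m^3$ admissible segments, each with at most $2n_m^5$ blocks, so its depth is at most $d_m+2T_m$. The later blocks of $\mathcal C$ were mined by the coalition in epochs $m,\dots,f$. Hence
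\begin{equation}\label{eq:upper}
|\mathcal C|\le d_m+(\beta+\delta)S_m+3T_f .
\end{equation}
Comparing with \eqref{eq:lower} gives $S_m\le4T_f/\delta$. So there is a constant $C$ such that, for all large $t$, every longest chain at time $t$ contains the checkpoint $K_m$ of an epoch that began after time $t-C\log^8t$. By \eqref{eq:upper}, it has only $O(\log^8t)$ further blocks.

\paragraph{Parts (b) and (c).} Summing \eqref{eq:sound} over epochs, and recalling that failed epochs occupy time $o(t)$, we get $d_m\ge\alpha^*t-o(t)$. In the same way, the coalition has at most $\beta d_m+o(t)$ blocks in the chain that ends at $K_m$. Its fraction of $\mathcal C$ is therefore at most $\beta+o(1)$, which proves (b).

Let $m^*$ be the first epoch that begins after time $t-C\log^8t$. Since this expression is increasing for large $t$, every longest chain from time $t$ on contains $K_{m^*}$. Moreover $d_m-d_{m^*}\le2C\log^8t$, so $\mathcal C$ has $O(\log^8t)$ blocks after $K_{m^*}$. This proves (c).

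\paragraph{Part (a) and equilibrium.} Let $A$ be empty, so that $h=w_H=1$. Claim~\ref{clm:score} now applies at both paces, and Proposition~\ref{prop:auction} gives
\[
\sum_k|\bar a_k-\pi w_k|\le20/\sqrt n\le n^{-1/3}
\]
in all late epochs. So only finitely many epochs fail, and eventually all epochs are fast. By Claim~\ref{clm:census}, $\bar a_i$ tends to $g(1)\alpha_i$ for every player $i$. Since the longest chain follows the checkpoints, this proves (a).

If $\max_i\alpha_i<\alpha^*$, then player $i$ obtains $\alpha_i$ by following the protocol. By (b) with $A=\{i\}$, he obtains at most $\alpha_i$ from any deviation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}}

\begin{proof}
Say that a block is mined at the time of its slot, whenever it was actually signed. Compliant players sign one block per slot, at the time of the slot, so they behave as before. It remains true that a block refers only to blocks mined strictly earlier, and that nobody knows it before it is mined. The coalition's foresight was already allowed in Theorem~\ref{thm:main}.

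The only difference is that a success of the coalition can now yield several blocks. The proof of Theorem~\ref{thm:main} bounds the coalition's blocks by its successes in three places: along a log chain in Claim~\ref{clm:anchor}, in the census in Claim~\ref{clm:census}, and along a chain in the proof of the theorem itself. A chain or a log chain has at most one block per slot, because slots strictly increase along it. The census counts at most one block per slot by definition. So the proof applies unchanged.
\end{proof}

\end{document}
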